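# Individual Stability in Single-Peaked Hedonic Diversity Games: With Ties, One Pair Is Enough for Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hedonic diversity game with $k$ classes ($k$-HDG), each agent evaluates a coalition by the fraction of its members who belong to her own class. If all $n$ agents belong to different classes, the game is anonymous, and single-peaked preferences guarantee an individually stable (IS) outcome, even in the presence of ties. Boehmer and Elkind (2020) asked whether this extends to single-peaked $k$-HDGs, and what the complexity of individual stability is in these games. We answer both questions for their definition of single-peakedness, which allows ties. We give a single-peaked game with no IS outcome in which only two agents share a class. We then show that deciding whether a single-peaked $k$-HDG has an IS outcome is NP-complete, even if $k=n-1$. Ties are necessary for these results when $k=n-1$: if the single-peaked preferences are strict, such a game always has an IS outcome, which can be computed in polynomial time.

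## 1 Introduction

The participants of a summer school are splitting into groups for an excursion. Each of them cares about how strongly her home department is represented in her group. If everyone comes from a different department, this is simply a preference over group sizes. Now suppose that two participants are colleagues. When these two join the same group, it feels half as large to them as it does to everybody else. Can this single pair prevent the whole school from settling on a partition?

This setting is a *hedonic diversity game*. Bredereck, Elkind, and Igarashi (2019) introduced these games for two classes of agents. Boehmer and Elkind (2020) extended them to *$k$-HDGs*, where there are $k$ classes and each agent ranks coalitions by the fraction of her own class. A partition is *individually stable (IS)* if no agent can benefit by moving to a coalition, possibly an empty one, whose members all accept her.

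The two extremes of this model are well behaved. For $k=2$, an IS outcome exists for arbitrary preferences (Boehmer and Elkind 2020). For $k=n$ we obtain anonymous games, where an IS outcome exists whenever preferences are single-peaked (Bogomolnaia and Jackson 2002), with or without ties (Brandt, Bullinger, and Wilczynski 2023). It is therefore natural to hope that single-peakedness guarantees stability for every $k$. Boehmer and Elkind ask whether the algorithm for anonymous games extends to single-peaked $k$-HDGs, and list the complexity of individual stability in this domain as an open problem.

**Our Contribution.** We use the definition of Boehmer and Elkind, in which single-peaked preferences are weak orders. Under this definition, the guarantee for anonymous games fails as soon as two agents share a class.

First (Section 3), we construct a single-peaked game with 55 agents and 54 classes that has no IS outcome. Only two of its agents have ties in their preferences.

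Second (Section 4), we prove that deciding whether a single-peaked $k$-HDG has an IS outcome is NP-complete, even if $k=n-1$. For $k=n$ the answer is always yes. This reduction also uses ties, and its number of classes is unbounded.

Third (Section 5), we show that for $k\ge n-1$ and *strict* single-peaked preferences, an IS outcome always exists and can be computed in polynomial time. We do not settle the case of strict preferences with arbitrary class sizes.

**Related Work.** Without single-peakedness, anonymous games may have no IS outcome (Bogomolnaia and Jackson 2002), and deciding existence is NP-complete (Ballester 2004). Boehmer and Elkind observe that $k$-HDGs inherit both facts. They also prove hardness for a richer model in which agents care about the fractions of all classes. Ganian et al. (2023) map the parameterized complexity of that model. These hardness results do not apply to preferences that are single-peaked in the own-class fraction.

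The closest work is that of Brandt, Bullinger, and Wilczynski (2023). They prove that every sequence of IS-deviations is finite in anonymous games whose preferences are weak orders single-peaked on the natural order of sizes (their Theorem 3.4). They also show that such sequences can cycle in single-peaked games with two classes, although IS outcomes exist there.

We borrow one device from the 15-agent anonymous counterexample of Brandt et al. (their Proposition 3.1): a crowd of agents who like large groups, and who are therefore forced to stay together. Our positive result builds on the idea of Bogomolnaia and Jackson to form coalitions in the order of the agents' peaks.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. In a *$k$-HDG*, a set $N$ of $n$ agents is partitioned into $k$ non-empty classes. Let $R(i)$ be the class of agent $i$. She ranks the coalitions $C\ni i$ according to a weak order over the fractions $|C\cap R(i)|/|C|$, and these orders are listed explicitly in the input. It is convenient to work with the reciprocal
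$$z_i(C)=\frac{|C|}{|C\cap R(i)|},$$
which we call the *perceived size* of $C$.

We describe the preferences of $i$ by a utility function $u_i$ on $[1,\infty)$; only the induced order matters. Her preferences are *single-peaked* if $u_i$ is non-decreasing up to some point and non-increasing after it. Taking reciprocals just reverses the axis, so this is the definition of Boehmer and Elkind. Her preferences are *strict* if she is never indifferent between distinct fractions.

An *outcome* is a partition $\pi$ of $N$, and $\pi_i$ denotes the coalition containing $i$. Agent $i$ has an *IS-deviation* to $C\in(\pi\setminus\{\pi_i\})\cup\{\varnothing\}$ if she strictly prefers $C\cup\{i\}$ to $\pi_i$ and every member of $C$ weakly prefers $C\cup\{i\}$ to $C$. An outcome is *individually stable (IS)* if there is no IS-deviation. A coalition is *individually rational (IR)* if each member weakly prefers it to being alone. All coalitions of an IS outcome are IR.

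A *newcomer* to $C$ is an agent whose class is not represented in $C$. All newcomers have the same effect on the members of $C$. We say that $i\in C$ *seals* $C$ if a newcomer would make her worse off, that is, if
$$u_i\!\left(\frac{|C|+1}{|C\cap R(i)|}\right)<u_i\!\left(\frac{|C|}{|C\cap R(i)|}\right).$$
A coalition is *closed* if some member seals it, and *open* otherwise.

In the games we consider, at most one class is not a singleton. This class consists of two agents $b$ and $w$, whom we call *the pair*, and each of them is the other's *partner*. Thus every member of $C$ perceives size $|C|$, except that $b$ and $w$ perceive $|C|/2$ when both are in $C$.

**Observation 2.1.** *Let $\pi$ be IS, let $D\in\pi$ be open, and let $i\notin D$ form a class by herself. If $u_i$ is strictly increasing on $[1,|D|+1]$, then $|\pi_i|>|D|$.*

Indeed, otherwise $i$ has an IS-deviation to $D$.

Our reduction is from 3-PARTITION. An instance consists of positive integers $a_1,\dots,a_{3m}$ and $T$ with $\sum_i a_i=mT$ and $T/4<a_i<T/2$ for all $i$. It is a yes-instance if the numbers can be split into $m$ triples of sum $T$. The problem is NP-complete even if the numbers are written in unary (Garey and Johnson 1979).

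## 3 A Game Without Individually Stable Outcomes

**Theorem 3.1.** *There is a single-peaked $54$-HDG with $55$ agents that has no IS outcome. All agents but two have strict preferences.*

*Proof.* **Construction:** Besides the pair $\{b,w\}$, there are agents $x,v_1,v_2,v_3$ and a *crowd* of 49 agents, each in a class of her own. The utilities are as follows.

| Agent | Utility for perceived size $z$ |
|---|---|
| crowd | $z$ |
| $v_1,v_2,v_3$ | $z$ if $z\le5$; $\ -z$ if $z>5$ |
| $w$ | $z$ if $z\le 51/2$; $\ -z$ if $z>51/2$ |
| $b$ | $0$ if $z<5$; $\ 2$ if $z=5$; $\ 1$ if $z>5$ |
| $x$ | $0$ if $z<2$; $\ 2$ if $z=2$; $\ 1$ if $2<z\le5$; $\ -z$ if $z>5$ |

All preferences are single-peaked, and only $b$ and $x$ have ties.

Intuitively, $w$ can stay with the crowd only while $b$ is there. When $x$ joins $v_1,v_2,v_3$, their coalition attracts $b$, and $w$ has to leave the crowd. Then $x$ moves to $w$, so $b$ returns to the crowd. Agent $w$ follows her, and $x$ is alone again. We have to show that no other arrangement escapes this cycle.

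**Correctness:** Suppose that $\pi$ is IS. We first prove that the whole crowd is in one coalition. Crowd agents never seal a coalition, and all coalitions are IR. Hence every closed coalition of $\pi$ is of one of the following kinds.

1. It contains $x$ or some $v_j$. It then has size at most 5. Together, such coalitions contain at most 16 crowd agents.
2. It is sealed by $b$. It then has size 5 and does not contain $w$, or it has size 10 and contains $w$.
3. It is sealed by $w$. It then has size 25 and does not contain $b$, or it has size 51 and contains $b$.

An IR coalition of size 51 consists of $b$, $w$ and the whole crowd, in which case we are done. Otherwise the closed coalitions contain at most $16+\max\{4+24,\,8\}=44$ crowd agents.

By Observation 2.1, at most one open coalition meets the crowd. Hence there is exactly one such coalition $D$, and $|D|\ge5$. By the same observation, no crowd agent outside $D$ is in a coalition of size at most 5. So the closed coalitions contain at most 24 crowd agents, and $|D|\ge25$. Every closed coalition has size at most 25, so one more application of the observation shows that $D$ contains the whole crowd.

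Let $S$ be the coalition containing the crowd. By individual rationality, it contains none of $x,v_1,v_2,v_3$, and it does not contain $w$ without $b$. It does not contain $b$ without $w$ either. In that case $w$ could join and reach her peak, while $b$ would be indifferent and the crowd would gain. Two cases remain.

*Case 1: $b,w\in S$.* The agents $x,v_1,v_2,v_3$ are partitioned among themselves, and each possibility admits an IS-deviation:

- If two of them are alone, one joins the other.
- If they form two coalitions of size 2, the agent who is with $x$ joins the other two.
- If they form a triple and a singleton, the single agent joins the triple.
- If they are all together, $b$ joins them, raising her utility from 1 to 2.

*Case 2: $b,w\notin S$.* Agent $b$ can obtain utility 1 by joining $S$, so she currently perceives a size of at least 5. There are only six agents outside $S$, so her coalition must be $\{b,x,v_1,v_2,v_3\}$. Then $w$ is alone, and $x$ has an IS-deviation to $\{w\}$.

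Both cases contradict the stability of $\pi$. ∎

In particular, better-response dynamics fail to converge in this game for every initial partition and every rule for choosing IS-deviations. The example extends to every $k>54$: add agents with $u(z)=-z$, each in her own class. These agents are alone in every IS outcome.

## 4 Deciding Individual Stability

We now prove our main result.

**Theorem 4.1.** *Given a $k$-HDG with $n$ agents and single-peaked preferences, possibly with ties, it is NP-complete to decide whether it has an IS outcome. Hardness holds even if $k=n-1$.*

Reductions for hedonic games usually let an agent accept only a few isolated kinds of coalitions. This is impossible here, since an agent who accepts some perceived size also accepts all smaller ones. We therefore encode the instance in the sizes at which agents *seal* their coalitions. We then attach a version of the game from Section 3 that can be stabilized exactly when all coalitions of the encoding agents are closed.

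### 4.1 Partitioning Into Closed Coalitions

Fix an instance of 3-PARTITION, and let $\alpha=\min_i a_i$ and $\beta=\max_i a_i$. Adding $mT$ to every $a_i$ and $3mT$ to $T$ preserves both the answer and the bounds on the $a_i$. We may therefore assume that $\alpha>m(\beta-\alpha)$, so that
$$j\beta<(j+1)\alpha\qquad\text{for all }j\in[m].\tag{1}$$

Let $\lambda=2m(m+1)$. We define a set $P$ of agents, each in a class of her own.

- For each $i\in[3m]$ there is a *guard* $g_i$. Her utility is $0$ for $z=1$, it is $|\{j\in[m]:z\le\lambda ja_i\}|$ for $1<z\le\lambda ma_i$, and it is $-1$ for larger $z$.
- For each $j\in[m]$ there is a set $F_j$ of $\lambda jT-3$ *fillers*. Their utility is $0$ for $z\le\lambda j\beta+1$ and $-1$ for larger $z$.

These preferences are single-peaked, and $|P|=\lambda T\,m(m+1)/2$. Guard $g_i$ seals an IR coalition containing her exactly when its size is $\lambda ja_i$ for some $j\in[m]$. A filler in $F_j$ does so exactly when its size is $\lambda j\beta+1$.

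**Lemma 4.2.** *The set $P$ can be partitioned into closed IR coalitions if and only if the 3-PARTITION instance is a yes-instance.*

*Proof.* ($\Leftarrow$) Let $I_1,\dots,I_m$ be the index sets of a solution. For each $j\in[m]$ and $i\in I_j$, form a coalition of $g_i$ and $\lambda ja_i-1$ fillers from $F_j$. This uses exactly $\lambda jT-3$ fillers from $F_j$. Each coalition is IR and is sealed by its guard.

($\Rightarrow$) Take a partition of $P$ into closed IR coalitions. Each has size at least $\lambda\alpha>\lambda T/4$, so there are fewer than $2m(m+1)=\lambda$ of them. Each size is congruent to 0 or 1 modulo $\lambda$, and $\lambda$ divides $|P|$. Hence all sizes are divisible by $\lambda$, and every coalition is sealed by a guard.

In each coalition, choose a sealing guard $g_i$. If the coalition has size $\lambda ja_i$, give it *level* $j$ and put $i$ into a set $I_j$. Let $A_j=\sum_{i\in I_j}a_i$. The coalitions of level $j$ contain $\lambda jA_j$ agents in total.

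By (1), a coalition of level greater than $j$ has size at least $\lambda j\beta+\lambda$. It therefore contains no filler from $F_1\cup\dots\cup F_j$. Consequently,
$$\sum_{t\le j}\lambda tA_t\ \ge\ \sum_{t\le j}\lambda tT-3j .$$
Since $3m<\lambda$, the integer $\Delta_j=\sum_{t\le j}t(A_t-T)$ is non-negative for every $j\in[m]$.

The sets $I_j$ are disjoint, so $\sum_jA_j\le mT$. With $\Delta_0=0$, summation by parts gives
$$0\ \ge\ \sum_{j=1}^m(A_j-T)=\sum_{j=1}^m\frac{\Delta_j-\Delta_{j-1}}{j}=\sum_{j=1}^{m-1}\frac{\Delta_j}{j(j+1)}+\frac{\Delta_m}{m}.$$
Thus every $\Delta_j$ is zero, and $A_j=T$ for all $j$. As $T/4<a_i<T/2$, each $I_j$ has three elements, and these sets form a solution. ∎

### 4.2 Proof of Theorem 4.1

The problem is in NP, since we can test every agent against every coalition of a given outcome.

**Construction:** Let $n_0=|P|+4$, and let $n_t=20n_{t-1}^2+1$ for $t=1,2,3$. The game contains $P$, the pair $\{b,w\}$, two agents $q$ and $x$, and three crowds $H_1,H_2,H_3$ with $|H_t|=n_t$. The pair is the only class that is not a singleton. The new agents have the following single-peaked utilities.

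| Agent | Utility for perceived size $z$ |
|---|---|
| $H_t$, $t=1,2$ | $z$ if $z\le2n_t$; $\ -1$ otherwise |
| $H_3$ | $z$ |
| $q$ | $0$ if $z=1$; $\ 2$ if $1<z\le n_0$; $\ 1$ if $n_0<z\le2n_1$; $\ -1$ otherwise |
| $x$ | $0$ if $z<n_1+2$; $\ 2$ if $n_1+2\le z\le2n_1$; $\ 1$ if $2n_1<z\le2n_2$; $\ -1$ otherwise |
| $b$ | $0$ if $z<n_2+2$; $\ 2$ if $n_2+2\le z\le2n_2$; $\ 1$ otherwise |
| $w$ | $z$ if $z\le(n_3+2)/2$; $\ -1$ otherwise |

The game has $O(n_0^8)$ agents, so it can be built in polynomial time. Every agent in $P$ has utility $-1$ for all sizes above $n_0$.

**Correctness:** We first show that each crowd stays together.

**Lemma 4.3.** *Every IS outcome contains three distinct coalitions $C_1,C_2,C_3$ with*
$$H_1\subseteq C_1\subseteq H_1\cup\{q,x,b,w\},\quad H_2\subseteq C_2\subseteq H_2\cup\{x,b,w\},\quad H_3\subseteq C_3\subseteq H_3\cup\{b,w\}.$$

*Proof.* It suffices to show that each $H_t$ lies in one coalition $C_t$, as the other assertions then follow from individual rationality. We treat $t=3,2,1$ in this order.

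Let $U_t$ be the set of agents outside $H_t\cup\dots\cup H_3$, so that $|U_t|<2n_{t-1}$. Call a coalition of the outcome *relevant* if it meets $H_t$. By individual rationality, no $C_{t'}$ with $t'>t$ is relevant. Hence every relevant coalition lies in $H_t\cup U_t$ and has size less than $2n_t$.

It follows that no member of $H_t$ seals her coalition, and that Observation 2.1 applies to the members of $H_t$ and every open relevant coalition. In particular, at most one relevant coalition is open.

An agent's utility decreases only when her perceived size passes beyond a threshold. Every threshold is at most $n_0$, or equals $2n_1$ or $2n_2$, except for the threshold $(n_3+2)/2$ of $w$. A relevant coalition has size at most $2n_t$ after a newcomer joins. So an agent who seals it perceives a size of at most $2n_{t-1}$, unless $t=3$ and the agent is $w$.

Call a relevant coalition $C$ *small* if it is sealed by an agent who perceives a size of at most $2n_{t-1}$. That agent's class lies in $U_t$, so $|C|\le2n_{t-1}|C\cap U_t|$. The small coalitions therefore have total size at most $E=4n_{t-1}^2$. Note that $n_t=5E+1$.

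Now suppose that $t=3$ and $w$ seals a relevant coalition. If it contains $b$, it has size $n_3+2$. By individual rationality it is then $H_3\cup\{b,w\}$, and we are done. If it does not contain $b$, it has size $(n_3+1)/2$, because $n_3$ is odd. We then call it *exceptional*. It contains at most $(n_3-1)/2$ members of $H_3$.

In all remaining cases, at least $(n_t+1)/2-E>E$ members of $H_t$ lie in the unique open relevant coalition $D$. By Observation 2.1, there are no small coalitions. Hence $|D|\ge(n_t+1)/2$, and the observation also rules out an exceptional coalition. Thus $H_t\subseteq D$. ∎

By Lemma 4.2, it remains to show that the game has an IS outcome if and only if $P$ can be partitioned into closed IR coalitions.

($\Rightarrow$) Take an IS outcome, with $C_1,C_2,C_3$ as in Lemma 4.3. Every other coalition has size at most $n_0$.

If $C_3$ contained $w$ but not $b$, it would not be IR. If it contained $b$ but not $w$, then $w$ could join and reach her peak, while the utility of $b$ would remain 1. So $C_3$ contains both or neither.

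Suppose that it contains neither. Then $b$ can obtain utility 1 by joining $C_3$, so she perceives a size of at least $n_2+2$. This forces $C_2=H_2\cup\{x,b\}$, where $x$ has utility 1. Now $C_1\subseteq H_1\cup\{q,w\}$, and every such coalition containing $H_1$ is open. We must have $w\in C_1$, since otherwise her coalition has size at most $n_0$ and she would join $C_1$. But then $x$ can join $C_1$ and obtain utility 2, a contradiction.

Therefore $C_3=H_3\cup\{b,w\}$. If $x\in C_2$, then $b$ can join $C_2$ and raise her utility from 1 to 2, while $x$ is indifferent. So $C_2=H_2$. Agent $x$ can obtain utility 1 by joining $C_2$, so her coalition has size at least $n_1+2$. This forces $C_1=H_1\cup\{q,x\}$.

The remaining coalitions partition $P$ and are IR. If one of them were open, $q$ could join it and raise her utility from 1 to 2. Hence they are all closed.

($\Leftarrow$) Take a partition of $P$ into closed IR coalitions, and add
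$$C_1=H_1\cup\{q,x\},\qquad C_2=H_2,\qquad C_3=H_3\cup\{b,w\}.$$
All coalitions are IR. Nobody can join a coalition within $P$, because it is closed and every outside agent is a newcomer to it. Nobody wants to move to $C_1$, $C_2$ or $C_3$ either:

- Agent $q$ and the agents in $P$ would obtain utility $-1$.
- A member of $H_t$ would obtain a smaller coalition by joining $C_{t'}$ with $t'<t$, and utility $-1$ if $t'>t$.
- Agents $x$ and $w$ already have their maximum utility.
- Agent $b$ would perceive a size of at most $n_2+1$ and obtain utility 0.

The outcome is therefore IS. This completes the proof of Theorem 4.1. ∎

## 5 Strict Preferences

In the constructions above, $x$ accepts a newcomer although she would rather be in a smaller coalition. This relies on ties. We now show that, with only one pair, ties cannot be avoided.

**Theorem 5.1.** *Every $k$-HDG with $k\ge n-1$ and strict single-peaked preferences has an IS outcome, and one can be computed in polynomial time.*

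*Proof.* We may assume that each $u_i$ is injective and single-peaked on $\{1,\frac32,2,\dots\}$. Let $p_i$ be the favorite *integer* of agent $i$. Her favorite value overall is at most $p_i+\frac12$. Single-peakedness also implies:

$(\ast)$ If $3\le s\le p_i$ or $s=2<p_i$ for an integer $s$, then $i$ strictly prefers $s$ to every $z\le(s+1)/2$.

We use the following terms.

- The pair is *tight* if $\frac32$ is the favorite value of both its members.
- A set of agents is *plain* if it does not contain both $b$ and $w$.
- A plain coalition $C$ is *full* if $|C|=\min_{i\in C}p_i$. Full coalitions are closed and IR.
- The *height* $h$ of the game is the maximum size of a plain set $C$ with $p_i>|C|$ for all $i\in C$. Open plain coalitions have size at most $h$, and full ones have size at most $h+1$.
- An IS-deviation is *minor* if a member of the pair who is alone joins a two-agent coalition containing her partner.

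Call an outcome *good* if all its IS-deviations are minor, all its plain coalitions have size at most $h+1$, and any coalition containing the whole pair is closed.

It suffices to find a good outcome. If it admits a minor deviation, we perform that deviation. Nobody becomes worse off, and the new triple is closed, because the partner who accepted the move prefers $\frac32$ to 2. Any further deviation would already have been available, and would not have been minor. So the result is IS.

We will use one more fact, which follows from strictness and single-peakedness:

$(\ast\ast)$ If $b$ and $w$ are in different IR coalitions of size at most 2, then an IS-deviation of one to the other's coalition is minor, unless both coalitions have size 2 and the pair is tight.

We construct a good outcome by induction on $n$.

**Height at most 1.** At most one class contains agents with $p_i\ge3$. If the pair is tight and some agent $g$ has $p_g\ge3$, form the coalition $\{b,w,g\}$. Among the remaining agents with $p_i\ge2$, form as many plain two-agent coalitions as possible. Leave everyone else alone.

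All coalitions are IR, all non-singleton coalitions are closed, and nobody has an IS-deviation to a singleton. By $(\ast\ast)$, a non-minor deviation to a partner requires a tight pair and a consenting third agent with $p_i\ge3$. In that case we would have formed the triple. So the outcome is good.

From now on, let $h\ge2$, and call an agent *big* if $p_i>h$.

**Removal step.** Let $s\ge2$, and let $\mathcal F$ be a non-empty family of disjoint coalitions with these properties:

- Each coalition is full and has size at least $s$. If $s=2$, it may instead consist of a tight pair and one big agent.
- No two-agent coalition contains a member of a tight pair.
- The game on the remaining agents has height at most $s-1$.

We claim that $\mathcal F$ together with a good outcome for the remaining agents is good. The coalitions in $\mathcal F$ are closed and IR. Open coalitions have size at most $s-1$, so no agent in $\mathcal F$ gains by joining one as a newcomer.

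It remains to consider deviations between the coalitions of $b$ and $w$ when these are distinct and at least one is in $\mathcal F$. Let $C$ be the larger of the two. Plain coalitions outside $\mathcal F$ have size at most $s$, so we can choose $C\in\mathcal F$. If $|C|\ge3$, then by $(\ast)$ the member of the pair in $C$ neither accepts her partner nor wants to join her. If $|C|\le2$, then $(\ast\ast)$ applies. This proves the claim.

**Case 1: the big agents belong to more than $h$ classes.** Take $h+1$ of them from distinct classes. By the definition of $h$, they form a full coalition. Apply the removal step with $s=h+1$.

In the other cases, fix a plain set $K$ of $h$ big agents. The only possible further big agent is the partner of a member of $K$. Call an agent a *candidate* if she is a newcomer to $K$ and prefers $h+1$ to 1. Every candidate $x$ satisfies $2\le p_x\le h$.

**Case 2: there is no candidate.** The game on $N\setminus K$ has at most one big agent, so its height is at most $h-1$. Add $K$ to a good outcome of that game. No newcomer wants to join $K$, and no member of $K$ gains by joining an open coalition as a newcomer. By $(\ast)$, a member of the pair in $K$ neither accepts her partner nor wants to join her. So the outcome is good.

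**Case 3: there is a candidate $x$.** Choose $x$ outside the pair if possible. The *clients* are the agents with $2\le p_i\le h$, except that a tight pair always counts as a single client with $p=2$.

Process the clients in non-increasing order of $p$. If at least $p$ big agents are unused, *serve* the current client by giving her $p-1$ of them. Because one big agent is spare, we can make the resulting coalition full, unless the client is a tight pair. If both members of the pair are big, say with $w\notin K$, we give $w$ to the first client other than $x$, and never to $x$.

The first client is always served. Suppose that the process stops at a client with value $p$. Then fewer than $p$ remaining agents have $p_i>p$, so the remaining game has height at most $p-1$. We apply the removal step with $s=p$.

Otherwise all clients are served and some big agent is unused. Agents who are neither big nor clients have $p_i=1$, and we leave them alone.

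*Case 3a: $x$ is not in the pair.* Add the unused members of $K$ to the coalition of $x$. Its size lies between $p_x$ and $h+1$, so it is closed and IR. If all big agents are now placed, then every coalition is closed. Deviations to a partner are handled by $(\ast)$ and $(\ast\ast)$ as in the removal step, so the outcome is good.

Otherwise the unplaced agent is $w\notin K$, and $x$ is the only client. We then use $\{K\cup\{x\},\{w\}\}$ or $\{K,\{x,w\}\}$, whichever $x$ prefers. Agent $x$ has no deviation, and $(\ast)$ excludes deviations to a partner. No member of $K$ wants to join $\{w\}$. The coalition $\{x,w\}$ is open only if $h\ge p_x\ge3$, and then no member of $K$ gains by joining it. So the outcome is good.

*Case 3b: $x$ is in the pair.* Let $y$ be her partner. Neither is big, so $K$ contains all big agents. Let $A$ consist of the big agents who were not given to clients outside the pair. Since one big agent was unused, $|A|\ge p_x+p_y-1$ if the pair is not tight, and $|A|\ge2$ if it is.

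Regroup $A\cup\{x,y\}$ as $A\cup\{x\}$ and $\{y\}$. The first coalition is closed and IR, since $p_x\le|A|+1\le h+1$. Only $\{y\}$ can be open, and nobody gains by joining it. So the only possible IS-deviation is that $y$ joins $A\cup\{x\}$.

If this deviation exists, perform it. The pair then perceives size $(|A|+2)/2$. This is at least $\min\{p_x,p_y\}+\frac12$ if the pair is not tight, and at least 2 if it is. In either case it is at least the favorite value of $x$ or of $y$, so the new coalition is closed. The outcome is good.

Each step takes polynomial time and makes at most one recursive call, on fewer agents. Hence the whole construction runs in polynomial time. ∎

## 6 Conclusions

When ties are allowed, single-peakedness does not guarantee individual stability in $k$-HDGs. Placing just two agents of an anonymous game in the same class can destroy all IS outcomes, and it makes their existence NP-complete to decide. For such games, strict single-peaked preferences restore both existence and tractability.

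Our results leave two questions unanswered. The first is whether strict single-peaked preferences guarantee an IS outcome for arbitrary class sizes. The second concerns the number of classes. Our counterexample uses 54 classes and our reduction uses unboundedly many, so it would be interesting to find the smallest $k$ for which existence fails, and to know whether the problem remains hard for some fixed $k$.
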